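# Deficit Round-Robin: An Exact Single-Server Analysis with Concave Arrival Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deficit Round-Robin (DRR) shares a server among flows whose packets vary in length. Its best known worst-case guarantees come from the strict service curves of Tabatabaee and Le Boudec. Their curve is optimal for unconstrained traffic, but we show that their refinement for constrained traffic can overestimate the delay by an arbitrarily large factor. We close the gap for a stable server with concave arrival curves and a convex aggregate strict service curve, all piecewise linear. Packets may have any size from one data unit up to a per-flow maximum, and simultaneous events may occur in any order. In this setting, the largest strict service curve of a flow and its exact worst-case delay are the values of explicit mixed-integer linear programs, with a constant number of variables per visit of the scheduler. For token buckets and a rate-latency server, $O(N/Q_{\min}+n\log N/(1-U))$ rounds suffice, where $n$ is the number of flows, $N$ bounds the data in a busy period, $Q_{\min}$ is the smallest quantum and $U$ is the utilization. Both quantities are NP-hard to compute, even at low utilization. For unconstrained interfering flows we give the exact delay in closed form. It can be a full round below the bound derived from the optimal strict service curve.

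## 1 Introduction

Deficit Round-Robin (DRR) [1] visits a set of queues cyclically and grants each a fixed quantum of service per visit. A queue that cannot spend its quantum, because its next packet is too long, keeps the remainder for the next visit. The scheduler is simple to implement and is used in networks that must guarantee delays.

Such guarantees are usually derived with network calculus [2], by combining an arrival curve of the flow of interest with a strict service curve offered to it. Boyer et al. [3] gave such a curve for DRR, and Bouillard [4] improved it by using concave arrival curves of the interfering flows. Tabatabaee and Le Boudec [5] then found the largest strict service curve for unconstrained traffic, together with an iterative refinement that uses arrival curves. The network analysis in [6] builds on these curves, and related techniques have been applied to weighted round-robin [7], [8].

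These works do not determine how much service DRR really guarantees when traffic is constrained. For Generalized Processor Sharing the answer is known, because in the worst case all flows start sending together [9], [10]. With DRR, what happens before the flow of interest becomes backlogged also matters: the other flows can build up deficits and backlogs, at the price of tokens they might have used later.

Our main contribution is an exact answer for a stable server with concave arrival curves and a convex aggregate curve, under the model of Section 2.2. We express the largest strict service curve and the worst-case delay as mixed-integer linear programs (Theorem 1). In this setting they dominate the results of [3]–[5] and cannot be improved. The programs have variables for visits, not for packets. A busy period can contain a very large number of short rounds; for token buckets and a rate-latency server, we prove that only $O(n\log N/(1-U))$ of them are needed.

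We then show that exact computation is NP-hard (Theorem 2), so no polynomial-time method is always tight unless P = NP. Finally, for unconstrained interfering flows, we obtain the exact delay in closed form (Theorem 3). This improves the delay bound of [5] even where its service curve is optimal.

Describing worst-case trajectories by a mathematical program follows Bouillard, Jouhet and Thierry [11] and Bouillard and Stea [12], who treated blind and FIFO multiplexing. Exact delays for weighted round-robin, with constant packet sizes and unconstrained interference, are in [13]. We know of no earlier exact result for DRR with constrained interference.

Section 2 gives the model and recalls the curves of [5]. Section 3 shows how pessimistic they can be. Sections 4 and 5 state the results, and Section 6 gives examples. The theorems are proved in the Appendix.

## 2 Background

### 2.1 Network Calculus Background

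Data is counted in the smallest unit seen by the scheduler, such as a bit or a byte. A flow has *arrival curve* $\alpha$ if the packets that arrive in any closed interval of length $t\ge0$ total at most $\alpha(t)$. A token bucket is a curve $\alpha(t)=b+rt$ with $r\ge0$.

A flow, or a set of flows, is *backlogged* on an open interval if it has a packet in the system throughout that interval. It receives the *strict service curve* $\beta$ if at least $\beta(t)$ of its data leaves in every such interval of length $t$. A rate-latency curve is $\beta(t)=c[t-T]^+$. The delay of a flow is at most the horizontal deviation between its arrival curve and its strict service curve [2].

We write $(f\oslash g)(t)=\sup_{s\ge0}\{f(t+s)-g(s)\}$ and $f^\downarrow(y)=\inf\{t\ge0:f(t)\ge y\}$. The non-negative, non-decreasing closure of $f$ is $[f]^+_\uparrow$.

### 2.2 Deficit Round-Robin

There are $n\ge2$ FIFO queues, one per flow, and a *round* visits them in the order $1,\dots,n$. An empty queue is skipped. Otherwise the deficit of queue $j$ grows by its integer quantum $Q_j$. Head packets are then sent, and their sizes subtracted from the deficit, until the queue is empty or its head packet exceeds the deficit. If the queue is empty, the deficit is reset to zero.

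We make the following assumptions.

- **(A1)** A packet of flow $j$ may have any integer size from $1$ to $l_j\le Q_j$. We put $d_j=l_j-1$. A packet arrives in one piece and stays in its queue until its send operation returns. Finitely many packets arrive in bounded time.
- **(A2)** Only send operations take time, and they may pause at any point. The aggregate receives a strict service curve $\beta$, and the output rate never exceeds $C\in(0,\infty]$. With $C=\infty$, only $\beta$ restricts the server, as in [5].
- **(A3)** Simultaneous events may be processed in any order.
- **(A4)** Flow $j$ has a concave arrival curve $\alpha_j$ with $\alpha_j(0)\ge l_j$. The curve $\beta$ is convex and not identically zero, with $\beta(0)=0$ and slopes at most $C$. All these curves are continuous, non-decreasing and piecewise linear, with finitely many pieces.

A *trajectory* is a behaviour of the system that satisfies (A1)–(A4). After a cyclic relabelling, the flow of interest is flow $n$. We denote by $D^*$ the supremum of its packet delays over all trajectories. We denote by $\beta^*$ the largest strict service curve that it receives in all trajectories; $\beta^*(\tau)=\infty$ if flow $n$ cannot be backlogged for a duration $\tau$.

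A minimum packet size or a fixed tie-breaking rule only removes trajectories. In such systems $D^*$ and $\beta^*$ remain valid bounds, though they need not be tight.

### 2.3 Strict Service Curves of Tabatabaee and Le Boudec

For a flow $i$ and a set $J$ of other flows, let $\gamma_i^J=(\psi_i^J)^\downarrow$, where
$$\psi_i^J(x)=x+\sum_{j\in J}\Big(\Big\lfloor\frac{x+d_i}{Q_i}\Big\rfloor Q_j+Q_j+d_j\Big).$$
Let $\beta_i^0$ be $\gamma_i^J\circ\beta$ with $J$ the set of all other flows. This is the largest strict service curve for unconstrained traffic [5, Thms. 1 and 2]. Given arrival curves, [5, Thm. 5] improves any collection of strict service curves by
$$\beta_i^{\rm new}=\max\Big(\beta_i^{\rm old},\ \max_J\ \gamma_i^J\circ\Big[\beta-\sum_{j\notin J\cup\{i\}}\alpha_j\oslash\beta_j^{\rm old}\Big]^+_\uparrow\Big),\tag{1}$$
and this mapping is iterated. Unlike our results, it also applies to curves outside (A4).

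## 3 The Iterative Bound Can Be Arbitrarily Pessimistic

### 3.1 System Parameters

Let $\beta(t)=t$ and $n=3$. All flows have unit packets, token buckets with burst $b\ge1$, and quantum $Q>6b$. The rates are $r_1=r_2=r\in[1/4,1/2)$ and $r_3<1-2r$. Their sum $\rho$ is less than $1$.

### 3.2 Delay in Every Trajectory

Suppose a visit of flow $j$ starts after $a$ units have been sent in the current busy period, and sends $y$ units. Counted from the start of the busy period, it begins by time $a$ and ends by time $a+y$. Data must arrive before it is sent, so
$$a+y\le 3b+(\rho-r_j)a+r_j(a+y).$$
Hence $y\le3b/(1-r_j)\le6b<Q$, and every visit empties its queue. A packet therefore stays for at most three visits, and $D^*\le18b$.

### 3.3 The Gap

Let $L=\min(Q,\,2b/(1-2r))$ and consider (1) for $i=3$. The terms with $J\ne\emptyset$ vanish on $[0,Q]$, and so does $\beta_3^0$. The term with $J=\emptyset$ is at most $[t-2b-2rt]^+$, because $\alpha_j\oslash\beta_j^{\rm old}\ge\alpha_j$.

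Thus every iterate started from $\beta_3^0$ vanishes on $[0,L]$ and gives a delay bound of at least $L$. The same holds for the blind-multiplexing curve $[\beta-\alpha_1-\alpha_2]^+$. As $Q\to\infty$ and $r\to1/2$, the ratio $L/D^*$ tends to infinity.

## 4 Largest Strict Service Curve and Exact Delay with Arrival Curves of Interfering Flows

In this section the system is *stable*: the final slope of $\beta$ exceeds the sum of the final slopes of the $\alpha_j$. Put
$$t^*=\max\Big\{t:\beta(t)\le\sum_j\alpha_j(t)\Big\},\qquad N=\sum_j\alpha_j(t^*),\qquad Q_{\min}=\min_jQ_j .$$

### 4.1 Schedules

Fix a number $R$ of rounds and let $V=nR$. Visit $v\in\{1,\dots,V\}$ belongs to the flow $j\equiv v\pmod n$. It has three integer variables:

- $y_v\ge0$, the amount sent;
- $\delta_v\ge0$, the deficit left;
- $f_v\in\{0,1\}$, equal to $1$ if the queue is non-empty when the visit ends.

The visit is *carrying* if $f_v=1$ and *clearing* otherwise. Let $\omega_v=y_1+\dots+y_v$ and $Y_v=y_v+y_{v-n}+\cdots$. We add virtual clearing visits $v=1-n,\dots,0$, for which all variables and times are zero. The rules of DRR become
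$$\delta_{v-n}+f_{v-n}\le y_v\le\delta_{v-n}+Q_j,\qquad \delta_v=f_v\,(\delta_{v-n}+Q_j-y_v)\le d_j.\tag{2}$$

A *position* is an amount of aggregate output. The *checkpoints* are the positions $0$, all $\omega_v$, and $\omega_v-1$ whenever $y_v\ge1$. Each checkpoint $\omega$ has a real time $t(\omega)$, with $t(0)=0$, and we write $t_v=t(\omega_v)$. List the points $(\omega,t(\omega))$ by increasing position. Whenever $(\omega,t)$ precedes $(\omega',t')$ in the list, we require
$$(\omega'-\omega)/C\le t'-t,\qquad \beta(t'-t)\le\omega'-\omega.\tag{3}$$

Data sent after a clearing visit must have arrived after that visit. Accordingly, for a visit $v$ of flow $j$, define
$$E_v(t)=\min\{Y_u+\alpha_j(t-t_u):\ u<v\text{ is a clearing visit of flow }j\}.\tag{4}$$
We require that each unit has arrived when it is needed, and that a carrying visit leaves a packet larger than its deficit:
$$Y_{v-n}+(\omega-\omega_{v-1})+1\le E_v(t(\omega))\quad\text{for all checkpoints }\omega\in[\omega_{v-1},\omega_v-1],\tag{5}$$
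$$Y_v+\delta_v+1\le E_v(t_v)\quad\text{if }f_v=1.\tag{6}$$
A *schedule* is a solution of (2)–(6). We denote by $u^*$ the last clearing visit of flow $n$ before $V$.

### 4.2 The Two Programs

The **delay program** ranges over schedules with $y_V\ge1$ and over a real arrival time $\theta$:
$$\text{maximize }t_V-\theta\quad\text{subject to}\quad t_{u^*}\le\theta\le t_V,\quad Y_V\le E_V(\theta).\tag{7}$$

The **service program** for a duration $\tau>0$ also selects the two ends of a backlogged interval, as follows.

1. Choose a visit $w$ and integers $z\le z'$ with $\omega_{w-1}\le z<\omega_w$ and $\omega_{V-1}\le z'<\omega_V$. Add $z,z+1,z',z'+1$ to the checkpoints.
2. Insert two real points $(\xi,s)$ and $(\xi',s')$ into the list, in this order. The first goes between the checkpoints $z$ and $z+1$, and the second between $z'$ and $z'+1$. Positions must be non-decreasing along the list, and (3) applies to the whole list.

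Let $\bar w$ be the first visit of flow $n$ with $\bar w\ge w$. The program is
$$\begin{aligned}&\text{minimize}&&Y_{V-n}+(\xi'-\omega_{V-1})-Y_{\bar w-n}-\mathbf 1_{\{w=\bar w\}}(\xi-\omega_{w-1})\\&\text{subject to}&&u^*<w,\quad Y_{\bar w-n}+1\le E_V(s),\quad s'-s\ge\tau .\end{aligned}\tag{8}$$
Its objective is the output of flow $n$ between the two inserted points. Its value is $\infty$ if it is infeasible.

**Theorem 1 (Exact Delay and Largest Strict Service Curve).** *Assume (A1)–(A4) and stability.*

1. *For every $R\ge\lfloor N\rfloor$, the value of (7) is $D^*$, and the value of (8) is $\beta^*(\tau)$ for all $\tau>0$. Each finite value is attained by a trajectory.*
2. *Suppose $\alpha_j(t)=b_j+r_jt$ and $\beta(t)=c[t-T]^+$. Put $U=\sum_jr_j/c<1$, so that $N=\sum_j(b_j+r_jT)/(1-U)$. Then the same conclusions hold for every $R\ge\lfloor R_0\rfloor$, where*
$$R_0=\frac{8N}{Q_{\min}}+\frac{4(n+1)\log_2N}{1-U}+8 .$$

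Appendices A.1 and A.2 prove the two parts.

By (A4), each inequality that involves $\beta$ or $E_v$ is a conjunction of linear inequalities, some of them conditional on the flags $f_u$. All variables are bounded (Lemma 1), so binary variables can express these conditions, as well as the order and coincidences of checkpoints. Hence (7) is a mixed-integer linear program with $O(nR)$ variables and $O(n^2R^2)$ constraints per linear piece of the curves. Program (8) is the minimum of $nR$ such programs, one for each $w$.

The ratio $N/Q_{\min}$ does not depend on the data unit, so a finer unit increases $R_0$ only logarithmically. Any relaxation of the programs still gives valid bounds. The next result shows that the integer variables cannot in general be replaced by a polynomial-time computation, unless P = NP.

**Theorem 2 (Complexity).** *Assume (A1)–(A4), stability, a constant-rate curve $\beta(t)=ct$, and token buckets with rational parameters.*

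1. *When $n$ is part of the input, it is NP-hard to decide whether $D^*$ is at least a given number, and whether $\beta^*(\tau)=0$ for a given $\tau$. This remains true under any fixed positive upper bound on $U$.*
2. *$D^*$ can be computed with $N^{O(n)}$ arithmetic operations.*

See Appendix A.3 for the proof.

## 5 Exact Delay with Unconstrained Interfering Flows

Without constraints on the other flows, the delay can be found explicitly. Let $\beta^\uparrow(y)=\max\{t:\beta(t)\le y\}$.

**Theorem 3 (Closed-form Exact Delay).** *Assume (A1)–(A4), except that $\alpha_j=\infty$ for all $j\ne n$. Then*
$$D^*=\sup_{x\in\{1,2,\dots\}}\big\{\beta^\uparrow(\Psi(x))-\alpha_n^\downarrow(x)\big\},\qquad \Psi(x)=x+\sum_{j\ne n}\Big(\Big\lceil\frac{x}{Q_n}\Big\rceil Q_j+d_j\Big).\tag{9}$$

See Appendix A.4 for the proof. The horizontal deviation between $\alpha_n$ and $\beta_n^0$, which is the bound of [5], is the same expression with real $x>0$ and with $\lceil(x+d_n)/Q_n\rceil$ in place of $\lceil x/Q_n\rceil$. It can therefore count one round too many.

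This does not contradict the optimality of $\beta_n^0$. Flow $n$ can fall $d_n$ short of the quanta it has received, but only if its next packet ends beyond those quanta. That packet needs another round in any case. This effect differs from the one used in [14], which comes from a known transmission rate.

## 6 Numerical Evaluation

The following values are computed directly from (9). We have not evaluated solver running times for (7) and (8).

**Three equal queues.** Take the scheduler used for illustration in [5]: three quanta of 199 bytes, packets of up to 100 bytes, a data unit of one byte, and a 100 Mb/s link. Let the flow of interest have burst 150 bytes and rate 1 Mb/s, and leave the others unconstrained. The bound of [5] is the time needed to send $150+2\cdot398+198=1144$ bytes, or 91.52 μs. The supremum in (9) is reached at $x=150$, where $\Psi(x)=746$. The exact delay is thus 59.68 μs, about 35% less.

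**Electric protection.** In the single-server case study of [4], [5], four classes have quanta of 16000 bits on a 5 Gb/s link. The class of interest has burst 42560 bits and rate 8.521 Mb/s, and the others have packets of up to 12000 bits. With a one-bit unit, (9) is maximal at $\Psi(42560)=222557$, which gives 44.51 μs. The trajectory of Appendix A.4 uses only 64000 bits of each other class, which their bursts allow. The value 44.51 μs reported in [5] is therefore exact for this class, even when all arrival curves are taken into account.

## 7 Conclusion

Under (A1)–(A4), the worst case of DRR is determined by three integers and two times per visit. For a stable server, this gives the largest strict service curve and the exact delay. Both can be far better than the earlier iterative bounds, and both are NP-hard to compute. Our exactness results do not cover non-concave arrival curves, minimum packet sizes, mixtures of constrained and unconstrained interfering flows, or networks of servers.

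## Appendix A: Proofs

### A.1 Proof of Theorem 1, Part 1

We first bound the size of a schedule. We then convert trajectories into schedules and schedules into trajectories. The two conversions do not use stability and allow $\alpha_j=\infty$.

**Lemma 1.** *In a stable system, every schedule has $t_V\le t^*$, $\omega_V\le N$, and at most $N/Q_{\min}$ carrying visits.*

*Proof.* Let $v$ be the last visit of flow $j$. Taking the virtual visit in (4), constraints (5) and (6) give $Y_v+\delta_v\le\alpha_j(t_V)$. With (3), this yields $\beta(t_V)\le\omega_V\le\sum_j\alpha_j(t_V)$. Hence $t_V\le t^*$, and the last sum is at most $N$. By (2), $Y_v+\delta_v$ grows by $Q_j$ at each carrying visit of flow $j$ and does not decrease at its clearing visits. Summing over the flows gives the last claim. ∎

**Lemma 2.** *For every packet of flow $n$ in a trajectory, (7) has a solution whose objective is the delay of that packet. For every backlogged interval of flow $n$ of length $\tau$, (8) has a solution whose objective is the output of flow $n$ in that interval. In both cases the number of rounds can be chosen so that every round sends at least one unit.*

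*Proof.* Take the busy period that contains the packet or the interval, and count time and data from its start. At that moment all deficits are zero. If its first send belongs to flow $h$, prefix $h-1$ empty visits at time $0$, and then record the actual visits. A round contained in a busy period sends something, because some queue is non-empty when it starts.

If a packet ends at position $\omega$, let $t(\omega)$ be the time its send returns. For any other integer $\omega>0$, let $t(\omega)$ be the time the output reaches $\omega$. Then (3) follows from (A2).

A carrying visit $v$ leaves a head packet of size between $\delta_v+1$ and $l_j$. Since $l_j\le Q_j$, the next visit of that flow sends it. This gives (2).

Let $u$ be a clearing visit. All later data of its flow arrives at or after $t_u$. For $\omega_{v-1}\le\omega<\omega_v$, the packet that contains output unit $\omega+1$ has arrived by $t(\omega)$. The head packet left by a carrying visit $v$ has arrived by $t_v$. The arrival curves now give (5) and (6).

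*Delay.* Let $V$ be the visit that sends the given packet. Cut it just after that packet and set $f_V=\delta_V=0$; this preserves (2). The arrival time $\theta$ of the packet satisfies the constraints in (7), by the same use of the arrival curve.

*Service.* Let the interval be $(s,s')$. Choose integers $z\le z'$ with $t(z)\le s<t(z+1)$ and $t(z')<s'\le t(z'+1)$. Let $\xi$ be the position just after $s$, and $\xi'$ the position just before $s'$. Let $w$ be the visit that sends unit $z+1$.

If unit $z'+1$ belongs to flow $n$, let $V$ be its visit. Otherwise let $V$ be the next visit of flow $n$, which is non-empty, and reset $z'=\xi'=\omega_{V-1}$ and $s'=t_{V-1}$. This does not shorten the interval and adds no output of flow $n$.

Every visit of flow $n$ in $[w,V)$ ends inside the original interval, so it is carrying. Thus $u^*<w$. Finally, unit $Y_{\bar w-n}+1$ of flow $n$ has arrived by time $s$: either visit $\bar w=w$ has already started, or this unit is at the head of the non-empty queue just after $s$. Hence $Y_{\bar w-n}+1\le E_V(s)$. ∎

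**Lemma 3.** *For every solution of (7), some trajectory has a packet of flow $n$ whose delay is at least the objective. For every solution of (8), some trajectory has a backlogged interval of flow $n$ of length $\tau$ in which its output is at most the objective.*

*Proof.*

**Step 1: Constructing the output.** Join consecutive points of the list by straight segments. This polygon is the aggregate output. It defines $t(\omega)$ at the integers that are not checkpoints.

Each inequality in (3) says that a convex function of the two points is non-positive. It holds for pairs of vertices, hence for all ordered pairs of points on the polygon. After $t_V$, send any remaining packets at rate $C$. The slopes of $\beta$ are at most $C$, so (A2) holds throughout.

Between two consecutive checkpoints at distance greater than one, $t$ is affine, so $E_v\circ t$ is concave. Therefore (5) holds at every integer $\omega\in[\omega_{v-1},\omega_v-1]$.

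**Step 2: Constructing the input.** To each visit with $y_v\ge1$, assign a packet of size $\delta_{v-n}+1$, followed by $y_v-\delta_{v-n}-1$ unit packets. By (2), this count is non-negative and the first size is at most $l_j$. If the last visit $v$ of a flow is carrying, assign one more packet, of size $\delta_v+1$, to visit $v+n$.

Consider a packet assigned to visit $v$ whose last unit has number $x$ within its flow. Let $u$ be the last clearing visit of that flow before $v$. The packet arrives at the first time $a\ge t_u$ with $E_v(a)\ge x$. If $a=t_u$, its arrival is processed just after visit $u$ ends. Otherwise it is processed before any scheduler step at time $a$. This is the packetized greedy shaper of [2, Sec. 1.7], with release times at clearing visits. It preserves the order of packets, since $x$ and $u$ are non-decreasing along the flow and $E_v$ is non-increasing in $v$.

Every packet arrives in time. If $f_{v-n}=1$, then $E_v=E_{v-n}$, and by (6) the first packet of visit $v$ is present at $t_{v-n}$. Every other packet is a unit packet, and by Step 1 it is present when its send is due to start.

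**Step 3: Verifying the arrival curves.** Take two packets of flow $j$ with last units $x\le x'$ and arrival times $a\le a'$. Let $\ell$ be the size of the first. We need $x'-x+\ell\le\alpha_j(a'-a)$.

If $a$ equals the release time $t_u$ of the first packet, then $x-\ell\ge Y_u$ and $x'\le Y_u+\alpha_j(a'-a)$, which suffices. Otherwise, by continuity, $x=Y_u+\alpha_j(a-t_u)$ for some earlier clearing visit $u$. Concavity then gives
$$x'-x\le\alpha_j(a'-t_u)-\alpha_j(a-t_u)\le\alpha_j(a'-a)-\alpha_j(0),$$
and $\ell\le\alpha_j(0)$.

**Step 4: Verifying the scheduler.** We argue by induction on $v$. If $y_v=0$, then (2) forces $f_{v-n}=f_v=0$. All later packets of the flow are released after visit $v$, so the queue is skipped.

If $y_v\ge1$, the assigned packets are present in time and fit within $\delta_{v-n}+Q_j$, so they are sent. If $f_v=0$, the queue is then empty and the deficit is reset. If $f_v=1$, the deficit is $\delta_v$ and the head packet has size $\delta_v+1$, so the visit ends. Thus DRR follows the schedule.

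**Step 5: The objectives.** In (7), the last packet of visit $V$ arrives by $\theta$ and leaves at $t_V$.

In (8), the first packet of visit $\bar w$ is present at time $s$. Indeed, either $f_{\bar w-n}=1$, or it is a unit packet and $Y_{\bar w-n}+1\le E_V(s)=E_{\bar w}(s)$. Since $u^*<w$, flow $n$ then stays backlogged on $(s,s')$. Its output there is at most the objective. Take a subinterval of length $\tau$. ∎

By Lemma 1, the solutions given by Lemma 2 have at most $\lfloor N\rfloor$ rounds. Prefixing empty rounds changes neither feasibility nor the objective. Lemmas 2 and 3 therefore identify the two values for every $R\ge\lfloor N\rfloor$. The feasible sets are compact, so finite values are attained, and Lemma 3 supplies the trajectories. ∎

### A.2 Proof of Theorem 1, Part 2

The idea is that a long history can be replaced by a single visit, unless its rounds are large or grow geometrically.

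Fix a solution of either program. Among all solutions with the same objective value, choose one with the fewest rounds $R$. It suffices to show that $R\le R_0$.

Let $Y^j_v$ be the amount of flow $j$ sent in visits $1,\dots,v$. Define
$$g_j(v)=\max\{Y^j_v-Y_u-r_j(t_v-t_u):\ u\le v\text{ is a clearing visit of flow }j\},$$
$$\lambda(v)=\max\{t_v-t(\omega)-(\omega_v-\omega)/c:\ \omega\le\omega_v\text{ is a checkpoint}\}.$$
Here $b_j-g_j(v)$ plays the role of the sum of backlog and tokens in [9], and $\lambda(v)$ is the part of the latency in use. By (5) and (3), $g_j(v)\le b_j$ and $0\le\lambda(v)\le T$.

For a visit of flow $j$ after $v$, the minimum of the terms with $u\le v$ in (4) equals
$$Y_v^j+b_j-g_j(v)+r_j(t-t_v).$$
The service constraints between the checkpoints up to $\omega_v$ and a later point $(\omega,t)$ amount to
$$\lambda(v)+t-t_v-(\omega-\omega_v)/c\le T.$$
Thus decreasing $\lambda(v)$ and the $g_j(v)$ only relaxes the constraints on what follows visit $v$.

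The virtual visits give $\sum_jg_j(v)\ge\omega_v-Uc\,t_v$, and the checkpoint $0$ gives $t_v\le\omega_v/c+\lambda(v)$. Hence
$$(1-U)\,\omega_v\le\sum_jg_j(v)+Uc\,\lambda(v).\tag{10}$$

**Step 1: Replacing a history.** Call $v$ *clean* if $n<v\le u^*$ and all of the visits $v-n,\dots,v$ are clearing. For a clean visit $v$ of flow $h$, put $W=\omega_v-\omega_{v-n}$ and $\Delta=t_v-t_{v-n}$. The definitions give
$$g_j(v)\ge-r_j\Delta\ \text{ for all }j,\qquad g_h(v)\ge[y_v-r_h\Delta]^+,\qquad\lambda(v)\ge\lambda(v-n)+\Delta-W/c.\tag{11}$$
We claim that no integer $\kappa\ge0$, with $\kappa\ge1$ if $\Delta>0$, satisfies
$$\kappa\le\min(Q_h,b_h),\qquad\kappa/C\le\Delta,\qquad\Delta-\kappa/c\le\lambda(v),\qquad\kappa-r_h\Delta\le g_h(v).\tag{12}$$

Suppose one does. Replace visits $1,\dots,v$ by $h-1$ empty visits, followed by a clearing visit of flow $h$ that sends $\kappa$ units at constant rate during $[0,\Delta]$. Translate all later times and amounts accordingly, including $\theta$ or the two inserted points. These lie in the retained part because $v\le u^*$.

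By (12), the new prefix satisfies (2), (3) and (5). At its end, as before, the last visit of every flow is clearing. The new values are $g_j=-r_j\Delta$ for $j\ne h$, $g_h=[\kappa-r_h\Delta]^+$ and $\lambda=[\Delta-\kappa/c]^+$. By (11) and (12), none exceeds its old value. We obtain a solution with the same objective and fewer rounds, a contradiction.

**Step 2: Two consequences.** For every clean visit $v$:

- **(a)** If $W\le Q_{\min}$, then $g_h(v)<W$. In particular, $W\ge1$.
- **(b)** If $y_v\ge1$, then $\lambda(v-n)<W/c$.

For (a), if $g_h(v)\ge W$, then $\kappa=W$ satisfies (12), by (3), (11) and $g_h(v)\le b_h$. Note that $W=0$ implies $\Delta=0$, so this choice is allowed.

For (b), if $\lambda(v)\ge\Delta$, then $\kappa=1$ satisfies (12), by (3) and (11). Hence $\lambda(v)<\Delta$, and the last inequality of (11) gives the claim.

**Step 3: Counting the rounds.** Split the rounds up to visit $u^*$ into blocks of four, leaving at most three rounds over. Call a block *light* if all its visits are clearing and the total amount $M$ that it sends is at most $Q_{\min}$.

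In a light block, every visit in the last three rounds is clean and has $W\le M$. By (a), the fourth round contains a visit $v$ with $y_v\ge1$. Put $v'=v-n$. By (b), $\lambda(v')<M/c$.

For each flow $j$, its last visit $v''\le v'$ lies in the second or third round of the block. By (a), $g_j(v')\le g_j(v'')<M$. Applying (10) at $v'$ gives
$$M\ge\eta\,\omega_{v'},\qquad\eta=\frac{1-U}{n+1}.$$
Thus a light block sends at least one unit and multiplies the total output by at least $1+\eta$. Since $\omega_V\le N$ and $\log_2(1+\eta)\ge\eta$, there are at most $1+(\log_2N)/\eta$ light blocks.

At most $N/Q_{\min}$ blocks send more than $Q_{\min}$. Every remaining block contains a carrying visit, and so does every round after $u^*$ other than the last. By Lemma 1, these blocks and rounds together number at most $N/Q_{\min}$. Therefore
$$R\le4\Big(1+\frac{\log_2N}{\eta}+\frac{2N}{Q_{\min}}\Big)+3+1=R_0.\qquad∎$$

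### A.3 Proof of Theorem 2

**Part 1.** We reduce from Partition, which is NP-complete [15]: given positive integers $a_1,\dots,a_m$ with even sum $2H$, decide whether some subset has sum $H$.

Take $c=1$, any $C\ge1$, and an integer $M\ge4m$. The flows, in the order in which they are visited, are as follows.

| Flow | Quantum | Maximum packet | Burst | Rate |
|---|---|---|---|---|
| $0$ | $Q_0=1+6H$ | $1$ | $1$ | $r=2/(M+2)$ |
| $j=1,\dots,m$ | $Q_j=Ma_j+1$ | $Q_j$ | $3Q_j-a_j$ | $0$ |
| $p$ | $2MH$ | $1$ | $4MH$ | $0$ |
| flow of interest | $1$ | $1$ | $1$ | $0$ |

Increasing $M$ makes the utilization as small as required. Put $K=\sum_{j=1}^m(2Q_j-1)+2MH+1$.

Consider a solution of (7), padded to at least three rounds. The flow of interest has only one unit, so its earlier visits are empty. Its delay is at most the amount $W$ sent in the last round. Let $x_j$ and $x_j'$ be the amounts of flow $j$ sent in rounds $R$ and $R-1$. Put
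$$e_j=2Q_j-1-x_j\ge0\quad(1\le j\le m),\qquad e=\sum_{j=1}^me_j,\qquad e_p=2MH-x_p\ge0.$$
Then $W=K+x_0-e-e_p$.

*The flows $1,\dots,m$.* We claim that
$$x_j'\le1+e_j+(M-1)a_j\,\mathbf 1_{\{e_j\ge a_j\}}.\tag{13}$$
If the visit in round $R-2$ is clearing, (2) gives $x_j'+x_j\le2Q_j$, that is, $x'_j\le1+e_j$.

If it is carrying, it sends at least one unit. Then $x_j'+x_j\le3Q_j-a_j-1$, that is, $x_j'\le1+e_j+(M-1)a_j$. It remains to check that $e_j\ge a_j$ in this case. If the visit in round $R-1$ is clearing, then $x_j\le Q_j$. If it is carrying, at least $2Q_j-d_j=Q_j+1$ units are sent before round $R$, so $x_j\le2Q_j-1-a_j$. Either way $e_j\ge a_j$, which proves (13).

*Flow $0$.* Let $k$ be the number of its carrying visits between its last clearing visit before round $R$ and its visit in round $R$. Let $X$ be the amount that the other flows send between those two visits. If $x_0=0$, then $W\le K$. Otherwise, (5) at the last unit gives $kQ_0+x_0\le1+r(X+kQ_0+x_0-1)$, that is,
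$$kQ_0+x_0\le1+2X/M.\tag{14}$$

Suppose $k\ge1$. The bursts give
$$X\le\sum_{j=1}^m(3Q_j-a_j-x_j)+4MH-x_p\le4MH+2m+e+e_p.$$
Then (14) gives $x_0\le1+2H+e+e_p$, so $W\le K+1+2H$.

Suppose $k=0$. Let $a$ be the sum of the $a_j$ with $e_j\ge a_j$, and let $e'=e-a\ge0$. By (13), $X\le2MH+Ma+m+e'$. Since $2(m+e')/M<1+e'$ and $x_0$ is an integer, (14) gives $x_0\le1+4H+2a+e'$. Also $x_0\le Q_0=1+6H$. Consequently
$$W\le K+1+5H-|a-H|.$$
So $W\ge K+1+5H$ is possible only if the Partition instance has a solution.

*The converse.* Let $I$ be a subset with sum $H$. Use three rounds and $t(\omega)=\omega$, with the following amounts.

- A flow $j\in I$ sends $1,\ Q_j,\ 2Q_j-1-a_j$. Its first two visits carry the deficit $Q_j-1$.
- A flow $j\in\{1,\dots,m\}\setminus I$ sends $0,\ 1,\ 2Q_j-1$. Its second visit carries the deficit $Q_j-1$.
- Flow $p$ sends $0,\ 2MH,\ 2MH$.
- Flow $0$ sends $0,\ 0,\ 1+6H$, and the flow of interest sends $0,\ 0,\ 1$.

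All other visits are clearing. Constraints (2) and (3) hold, and no flow of rate zero exceeds its burst. For flow $0$, (5) reduces to (14), which holds because $X=3MH+m$. With $\theta=t_{V-n}$, the objective is $K+1+5H$.

By Lemmas 2 and 3, $D^*\ge K+1+5H$ if and only if the instance has a solution. In that case the flow of interest waits $K+5H$ without service, so $\beta^*(K+5H)=0$. Conversely, suppose $\beta^*(K+5H)=0$. This value is attained by Theorem 1, so the other flows send at least $K+5H$ while the unit waits. Then $W\ge K+1+5H$, and the instance has a solution.

**Part 2.** Replace the times of a solution of (7) by $t(\omega)=\omega/c$, keeping $t_V-\theta$ fixed. By (3), no difference between checkpoint times decreases, so all constraints still hold. We may therefore assume these times.

The constraints on later visits and the objective then depend on the past only through:

- the next flow to be visited;
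- the latest triple $(Y,\delta,f)$ of each flow;
- for each flow $j$, a pair $(Y_u,\omega_u)$ that minimizes $Y_u-r_j\omega_u/c$ over its clearing visits;
- the position of the last clearing visit of flow $n$.

These are $O(n)$ integers in $[0,N]$. There are thus $N^{O(n)}$ states, each with $O(N)$ possible next visits. A graph search finds the reachable states, and we maximize (7) over their possible final visits. ∎

### A.4 Proof of Theorem 3

Write $G(x)=\beta^\uparrow(\Psi(x))-\alpha_n^\downarrow(x)$.

**Upper bound.** Take a solution of (7) with any number of rounds. Let $x=Y_V-Y_{u^*}$ and $k=(V-u^*)/n$. The $k-1$ visits of flow $n$ between $u^*$ and $V$ are carrying. By (2), $x\ge(k-1)Q_n+1$, so $k\le\lceil x/Q_n\rceil$.

Summing $y_v\le Q_j+\delta_{v-n}-\delta_v$ shows, as in [1], that each other flow sends at most $kQ_j+d_j$ in these $k$ rounds. By (3), $t_V-t_{u^*}\le\beta^\uparrow(\Psi(x))$. By (7), $\theta-t_{u^*}\ge\alpha_n^\downarrow(x)$. Lemma 2 now gives $D^*\le\sup G$.

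**Lower bound.** Fix an integer $X\ge1$, and let $x$ be the smallest maximizer of $G$ on $\{1,\dots,X\}$. We first show that
$$\alpha_n^\downarrow(x'+1)\le\beta^\uparrow(\Psi(x'))\qquad\text{for }1\le x'<x.\tag{15}$$
The function $\Psi$ is sub-additive. So is $\beta^\uparrow$, being concave and non-negative. The function $y\mapsto\alpha_n^\downarrow(1+y)$ is convex and vanishes at $0$, so it is super-additive. Therefore
$$G(x)\le G(x-x')+\beta^\uparrow(\Psi(x'))-\alpha_n^\downarrow(x'+1).$$
Since $G(x)\ge G(x-x')$, (15) follows.

Let $k=\lceil x/Q_n\rceil$ and build a schedule with $k+1$ rounds.

- In the first round, each flow $j\ne n$ sends $Q_j-d_j$ and carries the deficit $d_j$. Flow $n$ is empty.
- Each flow $j\ne n$ sends $Q_j+d_j$ in the second round and $Q_j$ in every later round. These visits are clearing.
- In the last $k$ rounds, flow $n$ sends $x$ units. Each of its visits but the last sends $Q_n$ and is carrying, with zero deficit. The last one is clearing.

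The first round ends at position $\omega_n$. Put $t(\omega)=\omega/C$ for $\omega\le\omega_n$, and $t(\omega)=t_n+\beta^\uparrow(\omega-\omega_n)$ for $\omega>\omega_n$.

Constraint (2) holds by construction. Constraint (3) holds because $\beta^\uparrow$ is sub-additive and the slopes of $\beta$ are at most $C$. Constraints (5) and (6) are void for $j\ne n$. For flow $n$, the first unit is covered by $\alpha_n(0)\ge1$. Its unit $x'$ is completed at time $t_n+\beta^\uparrow(\Psi(x'))$, so (15) gives (5) and (6) for the remaining units.

With $\theta=t_n+\alpha_n^\downarrow(x)$, we obtain a solution of (7) with objective $G(x)\ge G(1)>0$. By Lemma 3, $D^*\ge G(x)\ge G(X)$. Since $X$ was arbitrary, (9) follows. ∎
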